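\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\List}{List}

\title{On the Factor-Two Threshold for Weighted Triangle Edge Transversal\\ and Weighted Vertex Cover in \congest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covering the triangles of a network by edges, and covering its edges by nodes, both take a near-quadratic number of \congest rounds to do optimally. We ask how well the two problems can be approximated quickly when the selected elements carry polynomially bounded weights.

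We prove that for every fixed $\epsilon>0$, a $(2-\epsilon)$-approximation of the \emph{minimum weight triangle edge transversal} requires $n^{c}$ rounds, for a very small constant $c=c(\epsilon)>0$. We prove the same for \emph{minimum weight vertex cover}. Both bounds are unconditional and hold for randomized algorithms on networks of constant diameter and known topology. Both rely on the weights.

Since weighted vertex cover has a $2$-approximation in $O(\log n)$ rounds, its threshold is exactly $2$. For triangles, we give a $(2+\epsilon)$-approximation in expectation. It takes polylogarithmically many rounds whenever every triangle has a node of polylogarithmic degree, as is the case in our hard instances.
\end{abstract}

\section{Introduction}
The \emph{minimum triangle edge transversal} (MTET) problem asks for a cheapest set of edges whose removal leaves no triangle. Its distributed study was initiated by Censor-Hillel and Khoury~\cite{CK24}. They considered the \local model, and the \congest model, in which $n$ nodes with unlimited computational power exchange $O(\log n)$-bit messages with their neighbors in synchronous rounds. In \congest, they proved that an exact solution takes $\Omega(n^2/\log^2 n)$ rounds. They also gave a $3$-approximation for the weighted problem in $O(\Delta\log n)$ rounds, where $\Delta$ is the maximum degree.

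Where between these two results does the problem become hard? In the centralized setting the answer is $2$. There is a $2$-approximation~\cite{Kri95}, and a better one would carry over to minimum vertex cover (MVC)~\cite{KLN10}, where it is NP-hard~\cite{OAI26}. As pointed out in~\cite{CK24}, the reduction of~\cite{KLN10} has no evident \congest counterpart, and NP-hardness by itself gives no round lower bound. Moreover, the question is open for MVC too. The best published lower bound that we know for a fixed ratio below $2$ is $\Omega(\log n)$, and it holds already in \local (see~\cite{CH26}).

\subsection{Our Contribution}
Weights are positive integers bounded by a polynomial in $n$. We begin with a simple algorithm, which improves the ratio of~\cite{CK24} and replaces $\Delta$ by a parameter that can be much smaller.

\begin{theorem}\label{thm:alg}
Suppose that every triangle has a node of degree at most $\Delta_0$, and that $\Delta_0$ is known. A randomized \congest algorithm finds a triangle edge transversal of expected weight at most $2+\epsilon$ times the minimum in $\Delta_0\cdot\mathrm{poly}(\log n,1/\epsilon)$ rounds.
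\end{theorem}

Our main contribution is that every fixed ratio below $2$ costs polynomially many rounds, both for selecting edges and for selecting nodes.

\begin{theorem}\label{thm:mtet}
For every $0<\epsilon<1$ there are constants $c>0$ and $\Delta_0$ such that a $(2-\epsilon)$-approximation of weighted MTET requires $\Omega(n^c)$ rounds in \congest, even if every triangle has a node of degree at most $\Delta_0$.
\end{theorem}

\begin{theorem}\label{thm:mvc}
For every $0<\epsilon<1$ there is a constant $c>0$ such that a $(2-\epsilon)$-approximation of weighted MVC requires $\Omega(n^c)$ rounds in \congest.
\end{theorem}

The bounds apply to algorithms that succeed with probability $2/3$, and to algorithms that are always feasible and achieve the ratio in expectation. They hold on graphs of diameter at most $6$ that are known to all nodes, so that only the weights are unknown.

Weighted MVC has a deterministic $2$-approximation in $O(\log n)$ rounds~\cite{BEKS19}, so Theorem~\ref{thm:mvc} determines its threshold. Theorems~\ref{thm:alg} and~\ref{thm:mtet} do the same for weighted MTET on graphs with, say, $\Delta_0=\log n$. On general graphs any approximation of MTET detects triangles, for which no polylogarithmic algorithm is known. Our exponents come from Ramsey's theorem and are extremely small, and we prove no lower bound for the unweighted problems.

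\subsection{Technical overview of the \congest lower bounds}
The standard method embeds one instance of set disjointness across one small cut. For MVC, its two-party form cannot handle the ratio $3/2$~\cite{BCD19}. We place a multi-party instance at every internal vertex of a tree of constant size, and spread the network over the leaves. Deeper instances are polynomially larger, and each is much larger than the cut that separates its own players. A hybrid argument, which uses a different cut in every step, shows that a fast algorithm cannot tell whether all instances intersect or none does. Only these two extremes need a gap in the optimum.

A \emph{witness} proposes a common element for every instance. If all instances intersect, one witness is valid everywhere, and it yields a solution of weight about $1/2$. If none does, each witness is valid along a single path from the root, and we need every solution to have weight about $1$.

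\medskip\noindent\textbf{Challenge 1: keeping the cuts small.}
A gadget that tests validity down to depth $m$ is large, so it must stay inside one subtree at depth $m$. Inside that subtree there may well be a valid witness. We therefore let a gadget use a random \emph{set} of depths, and make gadgets with different sets overlap. We show that a cheap solution decodes to short lists of witnesses. The depths at which these witnesses stop being valid then predict where part of the random set lies, given only the rest of it. Ramsey's theorem provides a distribution for which such a prediction is impossible.

\medskip\noindent\textbf{Challenge 2: edges of a triangle share a node.}
The reduction of~\cite{KLN10} joins one apex to an entire MVC instance, which destroys every small cut. We instead attach many apexes of constant degree to a triangle-free base graph. An apex can keep about half of its edges, by weight, once suitable base edges are deleted. The apexes interact only because they share the cost of these deletions. For MVC we use a different gadget, based on the norm introduced in~\cite{OAI26}.

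\subsection{Related Work}
Exact MVC requires $\Omega(n^2/\log^2 n)$ rounds~\cite{ACKP21}. Censor-Hillel~\cite{CH26} recently gave a $(1+\epsilon)$-approximation for unweighted MVC in $O(n\log n/\epsilon)$ rounds. On bipartite graphs, polylogarithmically many rounds suffice even with weights~\cite{FFK21}. Polynomial lower bounds for approximating maximum independent set appear in~\cite{BCD19,EGK20}, and the latter introduced the use of multi-party disjointness for this purpose.

The NP-hardness of $(2-\epsilon)$-approximating MVC was proved under the Unique Games Conjecture in~\cite{KR08}, and directly by OpenAI~\cite{OAI26}. Section~\ref{sec:mvc} takes three ideas from~\cite{OAI26}: the norm defined by compatible answers, the adjacency rule, and the extraction of private lists from the gradient of a distance function. Claim~\ref{clm:core} follows~\cite{DS05,KR08}. Lemma~\ref{lem:decode} is in the spirit of decodable PCPs~\cite{DH13}, and its proof uses conditioning as in~\cite{FK00}. Our use of Ramsey's theorem is inspired by lower bounds for privately finding an interior point and learning thresholds~\cite{BNSV15,ALMM19}.

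\section{Hardness of Approximation Below Two}
Throughout this section $\delta=\epsilon/20$. A \emph{constant} may depend on $\epsilon$, but not on the size parameter $K$.

\subsection{Preliminaries}

\paragraph{A tree of inputs.}
Consider the complete $t$-ary tree of depth $L+1$, for constants $t$ and $L$. We call its vertices \emph{sites}, and let $M$ be their number. For leaves $x,y$, let $x_m$ be the ancestor of $x$ at depth $m$, and let $x\wedge y$ be the largest $m$ with $x_m=y_m$. Let $K_m=K^{(C+1)^m}$ for a constant $C$. The exponent hidden in $K_m^{O(1)}$ will never depend on $C$, so $C$ can be chosen last.

An \emph{input} gives a set $X_j\subseteq[K_m]$ to every site $j$ of depth $m\ge1$. It is a \emph{yes-input} if, for every internal site, the sets of its children have a common element. It is a \emph{no-input} if, for every internal site, they are pairwise disjoint.

\begin{definition}\label{def:family}
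A \emph{nested family of lower bound graphs} consists, for each large $K$, of a graph whose nodes are placed at the leaves, and of nonnegative real weights of total $O(1)$ for each input, such that:
\begin{enumerate}
\item The graph does not depend on the input and has at most $K_{L+1}^C$ nodes.
\item For $0\le m\le L$, at most $K_m^C$ edges join nodes placed at leaves $x,y$ with $x\wedge y\le m$.
\item The weights seen by a node placed at $x$ depend only on $X_{x_1},\dots,X_{x_{L+1}}$.
\item The optimum is at most $1/2+2\delta$ on yes-inputs and at least $1-4\delta$ on no-inputs.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hybrid}
If weighted MTET or weighted MVC has a nested family, then a $(2-\epsilon)$-approximation for it requires $n^{\Omega(1)}$ rounds, on graphs of diameter at most $6$ that have the same triangles as the graphs of the family.
\end{lemma}
\begin{proof}
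Add a hub for every leaf, join it to each node placed there by a private path of length two, and connect the hubs by a star. Pad with pendant nodes at a hub to reach a prescribed size $n$, polynomial in $K$. All new elements get weight $0$. This changes neither the triangles nor the optimum, and it adds $O(1)$ edges between different leaves. Now replace every weight $w$ by $1+\lfloor n^3w\rfloor$.

Run an $r$-round approximation algorithm, sum the weight of its output in $O(1)$ more rounds, and accept if the sum is below $(1-5\delta)n^3$. We have $(2-\epsilon)(1/2+2\delta)\le1-6\delta$. Under either type of guarantee, the acceptance probability on any yes-input therefore exceeds that on any no-input by at least $\delta/2$.

By~\cite{CKS03}, $t$ players with subsets of $[K_m]$ must write $\Omega(K_m/(t\log t))$ bits on a blackboard to decide, with bounded error, whether their sets have a common element or are pairwise disjoint. By repetition and the minimax theorem, there are distributions on the two cases that no protocol with $o(K_m)$ bits distinguishes with advantage $\delta/(2M)$. Draw the instances of all internal sites independently from the intersecting distributions, and switch them one at a time to the disjoint ones. Some switch, say at a site $j$ of depth $m-1$, changes the acceptance probability by at least $\delta/(2M)$.

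The players of this instance sample all other instances publicly. Each simulates the nodes below one child of $j$, and the first also simulates the nodes that are not below $j$. By Item~3 they know the weights they need, and by Item~2 they write $O((r+1)K_{m-1}^C\log n)$ bits. As $K_m=K_{m-1}^{C+1}$, we get $r=\Omega(K/\log n)=n^{\Omega(1)}$.
\end{proof}

\paragraph{Witnesses.}
A \emph{witness} $Z$ assigns an element $Z_j\in[K_m]$ to every internal site $j$ of depth $m-1$. It is \emph{valid} for a site if $Z_{\mathrm{parent}(j)}\in X_j$ for every non-root site $j$ on the path from the root to that site. Let $\dep_x(Z)$ be the largest $m$ such that $Z$ is valid for $x_m$. On a yes-input, some witness is valid for all sites. On a no-input, every witness is valid for at most one child of each site.

Encode witnesses by a binary linear code of length $O(\log K)$ and relative distance $1/4$, and call its positions the \emph{code variables}. For large $K$, the encodings of the witnesses valid for a site of depth $m$ are recognized by a circuit of size at most $K_m^2$. We use PCPs of proximity in the following form.

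\begin{theorem}[\cite{BGHSV06,Din07}]\label{thm:pcpp}
There are constants $q$ and $c_0>0$ with the following property. Every circuit of size $S\ge2$ has a nonempty list of at most $S^q$ Boolean constraints of arity $q$, on its inputs and at most $S^q$ auxiliary variables, such that every accepted string extends to an assignment satisfying all of them. Moreover, for $\zeta\le1$, an assignment violating less than a $c_0\zeta$ fraction of them is, on the inputs, within relative distance $\zeta$ of an accepted string.
\end{theorem}

Let $\Phi_j$ be the list obtained for a non-root site $j$. Different sites share the code variables and have disjoint, fixed sets of names for their auxiliary variables. On a yes-input, one assignment $\Pi$ satisfies all lists.

\paragraph{Questions and answers.}
Let $R$ and $P$ be constants. We sample questions $Q=(Q_j)_j$ for all non-root sites, making all of the following choices independently.
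\begin{itemize}
\item Every site $j$ gets $R$ \emph{rows}. A row is a uniform constraint of $\Phi_j$ together with a uniform code variable. It has $q+1$ \emph{slots}, each holding the name of a variable.
\item For every site $j''$ and every two distinct non-root proper ancestors $j,j'$ of it, a \emph{probe} chooses $P$ uniform slots from the $2R$ rows of $j$ and $j'$.
\item The question $Q_{j''}$ consists of the rows of $j''$ and the sequences of names found by its probes. It does not say which slots were probed.
\end{itemize}
The joint distribution of the questions along a path from the root depends only on the inputs along that path. A \emph{possible question} is any object of this format, with arbitrary predicates of arity $q$. A site of depth $m$ has $K_m^{O(1)}$ possible questions, and this set does not depend on the input.

An \emph{answer} assigns values to the variables named in a question and satisfies the constraints in its rows. We number the answers of each question within $[N]$, for a constant $N$. Answers are \emph{compatible} if they agree on their common variables.

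A \emph{rule for $j$} maps $Q$ to an answer to $Q_j$ or to $\bot$. Three rules for $j,j',j''$ are \emph{separated} if $j,j'$ are distinct proper ancestors of $j''$, the first two rules do not depend on $Q_{j''}$, and the third depends on neither $Q_j$ nor $Q_{j'}$.

\begin{lemma}[Decoding]\label{lem:decode}
For all $M,B$ and $\zeta>0$ there are $R$ and $P$ such that the following holds for every input and every family of at most $B$ rules. With probability at least $1-\zeta$ over $Q$, there is a partial map $\dec$ from pairs (site, answer) to witnesses with this property: whenever separated rules for $j,j',j''$ output pairwise compatible answers $a,a',a''$, the values $\dec(j,a)$ and $\dec(j',a')$ are the same witness, and it is valid for both $j$ and $j'$.
\end{lemma}

We call such a $Q$ \emph{decodable}, and fix $\dec$ as a function of $Q$. For other $Q$ it is nowhere defined. The proof rests on the following claim, which says that answers that can be predicted come from a global assignment.

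\begin{claim}\label{clm:probe}
For all $\xi,\zeta>0$ there are $P$ and $R_0$ with the following property. Consider $R'\ge R_0$ independent random rows, not necessarily identically distributed, and a labeling $A$ of their slots by bits that is a function of all the rows. Choose $P$ independent uniform slots, with names $v=(v_i)$ and bits $a=(a_i)$. There is a family $\mathcal G(v)$ of at most $2^P$ assignments to all variables such that, for every function $\beta$,
\[
\Pr\big[\beta(v)=a\text{, and every $g\in\mathcal G(v)$ differs from $A$ on more than a $\xi$ fraction of the slots}\big]\le\zeta .
\]
\end{claim}
\begin{proof}
Let $h_i=(v_1,a_1,\dots,v_i,a_i)$. For $i<P$, let $g_{h_i}$ give each variable $u$ the likelier value of $a_{i+1}$ conditioned on $h_i$ and $v_{i+1}=u$. Let $\mathcal G(v)$ consist of these assignments over all histories consistent with $v$.

Put $e(h_i)=\Pr[a_{i+1}\ne g_{h_i}(v_{i+1})\mid h_i]$. This is the conditional expectation of the fraction of slots on which $g_{h_i}$ differs from $A$. Stop at the first $i<P$ with $e(h_i)\le e_0=\xi\zeta/4$. By Markov's inequality, we stop at an assignment that differs from $A$ on more than a $\xi$ fraction with probability at most $\zeta/4$. It remains to bound the probability that we never stop and $\beta(v)=a$.

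Let $\pi=\prod_{i<P}\Pr[a_{i+1}\mid h_i,v_{i+1}]$. Given $h_i$, the factor with index $i$ has expectation at most $1-e(h_i)$. Hence $\E[\pi\cdot\mathbf 1_{\text{no stop}}]\le(1-e_0)^P$. For large $P$, the probability that we never stop and $\pi\ge\zeta/4$ is thus at most $\zeta/4$.

Consider an ideal process in which the names are independent copies of $v_1$, and each bit is drawn from its true conditional distribution, or arbitrarily if that is undefined. There, $\pi$ is the probability of $a$ given $v$. So the event that $\beta(v)=a$ and $\pi<\zeta/4$ has ideal probability at most $\zeta/4$.

Finally, we compare the two processes. Reveal the first $i$ chosen slots and their entire rows. The other rows remain independent, and the sum of their mutual informations with $a_1,\dots,a_i$ is at most $i$. By Pinsker's inequality and convexity, the distribution of $v_{i+1}$ given $h_i$ is at expected statistical distance at most $i/R'+\sqrt{i/R'}$ from that of $v_1$. Summing over $i<P$, the two processes are within distance $\zeta/4$ for large $R_0$.
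\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $\xi'=2(q+1)\xi$, where $\xi$ is so small that $\xi'+\xi<c_0/20$ and $2\xi'+\xi\le1/20$.

Fix separated rules for $j,j',j''$. Condition on all random choices except the slots of the probe of $j''$ into $j,j'$, and the rows of $j,j'$ that no other probe touches. The $2R$ rows are still independent, some of them being constant. The first two answers are functions of these rows, and they label the slots (by zeros in the case of $\bot$). The third answer is a function of the names $v$ found by the probe.

Apply Claim~\ref{clm:probe} with error $\zeta/(2B^3)$ to each triple. Except with probability $\zeta/2$, every separated triple with compatible answers has an assignment in its family $\mathcal G(v)$ that \emph{fits} both of its first two answers. Here an assignment fits an answer for $j$ if they agree on all but a $\xi'$ fraction of the rows of $j$.

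Let $\mathcal G_j$ be the union of the families of all triples that have $j$ as one of their first two sites. It has at most $B^32^P$ members. It is determined without the rows of $j$ that no probe touches, and at most $M^3P$ rows are touched. So for large $R$, Chebyshev's inequality gives the following, except with probability $\zeta/2$, for all $j$ and all $g,g'\in\mathcal G_j$. The rows of $j$ estimate to within $\xi$ both the fraction of $\Phi_j$ violated by $g$ and the relative distance between $g$ and $g'$ on the code variables.

If $g\in\mathcal G_j$ fits an answer $a$, then it violates at most a $\xi'+\xi$ fraction of $\Phi_j$. By Theorem~\ref{thm:pcpp}, it is within $1/20$ of the encoding of a witness valid for $j$. Let $\dec(j,a)$ be this witness. Two assignments in $\mathcal G_j$ that fit $a$ are within $2\xi'+\xi\le1/20$ of each other, so the distance of the code makes $\dec(j,a)$ well defined. An assignment that fits both $a$ and $a'$ gives them the same witness.
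\end{proof}

\paragraph{Unpredictable sets of depths.}
Let $Y$ map subsets of $[L]$ to sets of integers. A set $\tau=\{m_1<\dots<m_d\}$ \emph{evades} $Y$ if, for all $u<v$ and every $\rho\subseteq\tau\setminus[m_u,m_v]$, the set $Y(\rho)$ is disjoint from $[m_u,m_v]$.

\begin{lemma}\label{lem:ramsey}
For all $d,\Lambda$ and $\zeta>0$ there are $L$ and a distribution $\mu$ on the $d$-subsets of $[L]$ such that every $Y$ with values of size at most $\Lambda$ is evaded by $\tau\sim\mu$ with probability at least $1-\zeta$.
\end{lemma}
\begin{proof}
We may assume that the values of $Y$ are subsets of $[L]$. By the minimax theorem, it suffices to find, for every random $Y$, one $\tau$ that fails to evade it with probability at most $\zeta$. Suppose there is none. Color each $\tau$ by a choice of $u$, $v$ and the positions of $\rho$ in $\tau$ that causes failure with probability above $\zeta'=\zeta/(d^22^d)$.

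Fix an integer $r>\Lambda/\zeta'$. For large $L$, Ramsey's theorem gives $rd$ elements whose $d$-subsets all have the same color. Among these subsets choose $r$ that agree outside positions $u,\dots,v$ and have disjoint intervals $[m_u,m_v]$. They share the same $\rho$, so $\E|Y(\rho)|>r\zeta'>\Lambda$, a contradiction.
\end{proof}

\subsection{A Polynomial Lower Bound for Weighted MTET}\label{sec:mtet}
Let $\mathbb P_p$ be the distribution on subsets of a finite set that includes each element independently with probability $p$. A family $J$ of subsets is \emph{dense} if $\mathbb P_{1/2-\delta}(J)\ge\delta$.

\begin{claim}\label{clm:core}
There is a constant $\Lambda$ such that every dense family $J$ has a set $\core(J)$ of at most $\Lambda$ elements with the following property. Any two dense families $J,J'$ on the same ground set have members $f\in J$ and $g\in J'$ with $f\cap g\subseteq\core(J)\cap\core(J')$.
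\end{claim}
\begin{proof}
We may replace each family by its upward closure. By the Margulis--Russo formula, $J$ has total influence at most $1/\delta$ under some $\mathbb P_p$ with $p\in[1/2-\delta,1/2]$. By Friedgut's theorem~\cite{Fri98}, it is then $\delta/100$-close under $\mathbb P_p$ to a family that depends on a set $A$ of at most $r=r(\delta)$ elements. Some setting of $A$ gives $J$ conditional measure at least $0.9$. By monotonicity, $f\cup A\in J$ with probability at least $0.9$ for a uniform $f$.

Let $\core(J)$ consist of $A$ and all elements whose influence under $\mathbb P_{1/2}$ is at least $4^{-r}/(10r)$. The squared influences of a monotone family sum to at most $1$, so the core has constant size.

Let $A'$ be the set corresponding to $J'$. For a uniform $f$ with complement $\bar f$, put
\[
f_1=(f\cup A)\setminus(A'\setminus\core(J)),\qquad g_1=(\bar f\cup A')\setminus(A\setminus\core(J')).
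\]
Remove the elements of $A'\setminus\core(J)$ from $f\cup A$ one at a time. At most $2r$ coordinates are ever fixed, so each removal leaves $J$ with probability at most $1/(10r)$. Thus $f_1\in J$ with probability at least $0.8$, and likewise $g_1\in J'$. Both hold for some $f$. Every element of $f_1\cap g_1$ lies in $A\cup A'$ and was not removed, so it lies in both cores.
\end{proof}

\paragraph{Parameters.}
Let $\Gamma$ be a fixed triangle-free regular graph whose nontrivial normalized eigenvalues are at most $\delta^2/4$ in absolute value~\cite{Alon94}, and let $|\Gamma|$ be its number of vertices. Put $\eta=\delta^5/16$ and $\Lambda_1=\lceil16\Lambda\eta^{-\Lambda}/\delta^4\rceil$. We choose the remaining constants in the following order.
\begin{itemize}
\item $k\ge4/\delta^2$ is large in terms of $\delta$ and $\Lambda$, and $t\ge40k^3|\Gamma|\Lambda/\delta^2$.
\item $L$ and $\mu$ come from Lemma~\ref{lem:ramsey} with parameters $2k$, $|\Gamma|^2\Lambda_1$ and $\delta^2/40$.
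\item $R$ and $P$, and hence $N$, come from Lemma~\ref{lem:decode} with $B=(ML|\Gamma|)^2\Lambda_1$ and $\zeta=\delta^2/40$.
\item $s$ and then $r$ are large enough for Claim~\ref{clm:typical} below.
\end{itemize}

\paragraph{The fixed graph construction -- the base.}
A \emph{block} is a tuple $(x,m,Q^*,v)$ of a leaf, a depth $m\in[L]$, a possible question for $x_m$, and a vertex of $\Gamma$. It has one node, placed at $x$, for each $z=(z_1,\dots,z_N)\in(\mathbb F_2^r)^N$.

There is a \emph{link} from $(x,m,Q^*,v)$ to $(y,m',Q',v')$ if $m<m'\le x\wedge y$ and $vv'$ is an edge of $\Gamma$. Linked blocks are joined by a complete bipartite graph. These \emph{base edges} form no triangle, because $\Gamma$ has none. The \emph{tag} of the edge $zz'$ is $\{a\in[N]:\langle z_a,z'_a\rangle=1\}$, which we read as a set of answers to the deeper question $Q'$.

\paragraph{The fixed graph construction -- the apexes.}
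A \emph{frame} consists of a set $\tau=\{m_1<\dots<m_{2k}\}\subseteq[L]$, a site of depth $m_k$, and possible questions for the sites at depths $m_1,\dots,m_k$ on its path from the root. For every leaf $y$ below that site, every $i\in[k]$ and every vertex $v$ of $\Gamma$, the frame contains the block with leaf $y$, depth $m_i$, the $i$th question and vertex $v$. We write this block as $(y,i,v)$.

Let $\Sigma$ be the set of tuples $b=(b_1,\dots,b_k)$ of pairwise compatible answers to the $k$ questions. For each of its blocks and each $f\subseteq\Sigma$, the frame has $s$ \emph{copies} of $f$. An \emph{embedding} maps every copy to a node of its block. For every frame and every injective embedding we add an \emph{apex}, adjacent to the images of all copies and placed at the first leaf below the site of the frame. Every triangle consists of an apex and a base edge, and apexes have constant degree.

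\paragraph{Adding weights corresponding to the input.}
For a link $e$ and $A\subseteq[N]$, let $\mathcal D_e(A)$ be the following distribution: draw $A^*\subseteq[N]$ from $\mathbb P_\eta$, and pick a uniform edge of $e$ with tag $A\cup A^*$.

Draw $Q$, a uniform leaf $x$, and $\tau\sim\mu$. These determine a \emph{random frame} with site $x_{m_k}$. We continue in two independent ways.
\begin{itemize}
\item \emph{A random link.} Choose uniformly a pair $i<i'$ in $[k]$, an index $h\in\{k+1,\dots,2k\}$, a leaf $y$ below $x_{m_h}$, and an oriented edge $vv'$ of $\Gamma$. Let $e$ be the link from $(x,i,v)$ to $(y,i',v')$, and draw an edge from $\mathcal D_e(\emptyset)$. The weight of a base edge is $\delta/\eta$ times its probability of being drawn.
\item \emph{A random embedding.} For every link of the frame, ending in a block with index $i'$, and every copy of $f$ in its first block and of $g$ in its second, independently draw the tag $A_{fg}\cup A^*$. Here $A_{fg}=\{b_{i'}:b\in f\cap g\}$ and $A^*\sim\mathbb P_\eta$. Choose a uniform embedding, not necessarily injective, that realizes all these tags. (The proof of Claim~\ref{clm:typical} shows that one exists.) The probability of a frame and an injective embedding is divided among the edges of their apex: equally among blocks, by $\mathbb P_{1/2-\delta}$ among the sets $f$, and equally among copies.
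\end{itemize}

An edge between leaves with $x\wedge y\le m$ involves only questions of depth at most $m$, so there are $K_m^{O(1)}$ such edges. The weight of an edge depends only on the inputs at common ancestors of its two leaves. This gives Items~1--3 of Definition~\ref{def:family}.

\begin{lemma}\label{lem:mtetyes}
On a yes-input there is a transversal of weight at most $1/2+2\delta$.
\end{lemma}
\begin{proof}
Take each base edge whose tag contains the answer given by $\Pi$ to the deeper question. This costs $\delta$. For an apex of positive probability, let $b\in\Sigma$ be the answers given by $\Pi$, and take the edges to all copies of sets that omit $b$. These cost at most $1/2+\delta$ in total. If an apex keeps its edges to copies of $f$ and $g$ in linked blocks, then $b\in f\cap g$, so the base edge between them was taken. Finally, take all edges of the other apexes, at no cost.
\end{proof}

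Now fix a no-input and a transversal $S$ of weight at most $1$. Let $p_e(A)$ be the probability that an edge drawn from $\mathcal D_e(A)$ is in $S$. Call $e$ \emph{cheap} if $p_e(\emptyset)\le\delta^2/4$. The random link has $\E\,p_e(\emptyset)\le\eta/\delta$, so it is cheap with probability at least $1-\delta^2/4$.

\begin{claim}\label{clm:list}
Every cheap link $e$ has a set $\List(e)\subseteq[N]$ of size at most $\Lambda_1$ that meets every $A$ with $|A|\le\Lambda$ and $p_e(A)\ge\delta^2/2$.
\end{claim}
\begin{proof}
Such sets $A$ are nonempty. Take a maximal family of pairwise disjoint ones, and let $\List(e)$ be its union. Under $\mathcal D_e(\emptyset)$, the functions $\eta^{-|A|}\mathbf 1[A\subseteq\text{tag}]-1$ of its members are orthogonal and have squared norm at most $\eta^{-\Lambda}$. Each has inner product $p_e(A)-p_e(\emptyset)\ge\delta^2/4$ with the indicator of $S$. By Bessel's inequality, the family has at most $16\eta^{-\Lambda}/\delta^4$ members.
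\end{proof}

For other links let $\List(e)=\emptyset$. Call an embedding \emph{typical} if it is injective and, for every link $e$ of the frame and all $f,g$, less than a $p_e(A_{fg})+\delta^2/2$ fraction of the $s^2$ edges between the copies of $f$ and those of $g$ are in $S$.

\begin{claim}\label{clm:typical}
For large constants $s$ and $r$, independent of $S$, the random embedding is typical with probability at least $1-\delta^2/40$.
\end{claim}
\begin{proof}
Fix the tags and two disjoint pairs of copies, each pair lying in linked blocks. Map all copies independently and uniformly. Let $\varphi,\psi$ be $[0,1]$-valued functions of the images of the first and the second pair, each vanishing unless its pair has the required tag. Let $I$ be the indicator that the $n_0$ inner products prescribed for all other pairs are correct.

Expand $I$ into characters. Every nonconstant term has a factor $(-1)^{\langle z_a,z'_a\rangle}$, and no other factor of that term, nor $\varphi$ or $\psi$, depends on both $z_a$ and $z'_a$. The $2^r\times2^r$ Hadamard matrix has norm $2^{r/2}$, so
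\[
\E[\varphi\psi I]=2^{-n_0}\,\E\varphi\,\E\psi+O(2^{-r/2}).
\]
In particular, as $r\to\infty$, the probability of realizing all tags stays bounded away from $0$. Hence the conditioned embedding is injective with probability $1-o(1)$.

Divide the display by the probability of realizing all tags, and average over the independent tags. We find that each of the $s^2$ edges is in $S$ with probability $p_e(A_{fg})+o(1)$, and that these events have covariance $o(1)$ for disjoint pairs. The fraction in $S$ thus has variance at most $2/s+o(1)$. The number of triples $(e,f,g)$ in a frame is bounded independently of $s$ and $r$, so Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:mtetno}
On a no-input every transversal has weight at least $1-4\delta$.
\end{lemma}
\begin{proof}
It suffices to consider $S$ as above. Given an injective embedding, associate with each block the family of sets $f$ for which at least $\delta s$ copies have their apex edge outside $S$. If this family is dense, call the block dense, and give it the core from Claim~\ref{clm:core}. In a non-injective embedding no block is dense. Let $\alpha$ be the probability that a uniform block of the random frame is dense. The weight of $S$ is at least $1-\delta^2/40-\alpha-2\delta$, so it is enough to refute $\alpha\ge\delta$.

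\emph{Good links.} Call a link of the frame \emph{good} if it is cheap and both its blocks are dense. Suppose for a moment that the indices $i,i'$ of the random link were independent. Given the frame, the embedding, $h$ and $x_{m_h}$, the pairs $(x,i)$ and $(y,i')$ would be independent and identically distributed. By the eigenvalue bound and Jensen's inequality, both blocks would be dense with probability at least $\alpha^2-\delta^2/4$. Requiring $i\ne i'$ loses at most $1/k$, and by symmetry ordering them loses nothing. The random link is therefore good with probability at least $\delta^2/4$.

Consider a good link $e$ in a typical embedding, and take $f,g$ from Claim~\ref{clm:core}. Since $S$ covers the triangles of the apex, it contains at least a $\delta^2$ fraction of the edges between the copies of $f$ and $g$. Hence $p_e(A_{fg})\ge\delta^2/2$. By Claim~\ref{clm:list}, some $b$ lies in the cores of both blocks and has $b_{i'}\in\List(e)$. We say that $b$ \emph{marks} $e$.

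\emph{Fixing the randomness.} Apply Lemma~\ref{lem:decode} to the following rules. A rule fixes $x,m,v,y,m',v'$ and a rank in $[\Lambda_1]$. It outputs the answer of that rank, if there is one, in the list of the link from $(x,m,Q_{x_m},v)$ to $(y,m',Q_{x_{m'}},v')$. This is a rule for $x_{m'}$ that depends only on $Q_{x_m}$ and $Q_{x_{m'}}$.

For every $m\in[L]$ draw in advance a uniform leaf $y^m$ below $x_m$, and let the random link use $y=y^{m_h}$. For $m<m'<m''$, let $Y(\{m,m',m''\})$ be the set of all defined values $\dep_x(\dec(x_{m'},a))$, where $a$ is in the list of a link from $(x,m,Q_{x_m},v)$ to $(y^{m''},m',Q_{x_{m'}},v')$ for some $v,v'$. Let $Y$ be empty on all other sets. Its values have size at most $|\Gamma|^2\Lambda_1$, and it is independent of $\tau$. Each of the following fails with probability at most $\delta^2/40$.
\begin{enumerate}
\item[(a)] The embedding is typical.
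\item[(b)] $Q$ is decodable.
\item[(c)] $\tau$ evades $Y$.
\item[(d)] For all $h>k$, all $b$ in the core of a dense block at the leaf $y^{m_h}$, and all $i\in[k]$, the value $\dec(x_{m_i},b_i)$ is not a witness valid for $x_{m_h+1}$.
\end{enumerate}
For (d), condition on $Q$, $\tau$, the embedding and $y^{m_h}$. This fixes at most $k^2|\Gamma|\Lambda$ witnesses. Each is valid for at most one child of $x_{m_h}$, while $x_{m_h+1}$ is a uniform child. The bound follows by summing over $h$.

With probability at least $\delta^2/8$, at least a $\delta^2/8$ fraction of the choices of $(i,i',h,v,v')$ give good links. Fix an outcome for which this and (a)--(d) all hold.

\emph{The contradiction.} By averaging, there are a block $(x,i,v)$ and a tuple $b$ in its core such that, for at least $\delta^2k(k-1)/(16\Lambda)$ pairs $(i',h)$, the tuple $b$ marks a link from $(x,i,v)$ to some block $(y^{m_h},i',v')$. For large $k$, the K\H{o}v\'ari--S\'os--Tur\'an theorem shows that these pairs contain a product $\{i_1,i_2,i_3\}\times\{h_1,h_2\}$, where
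\[
i<i_1<i_2<i_3\le k<h_1<h_2 .
\]
The links for $(i_1,h_2)$, $(i_2,h_2)$ and $(i_3,h_2)$ give separated rules with the compatible outputs $b_{i_1},b_{i_2},b_{i_3}$. By (b), $Z=\dec(x_{m_{i_1}},b_{i_1})$ is a witness with $\dep_x(Z)\ge m_{i_2}$. The link for $(i_1,h_1)$ puts $b$ in a core at the leaf $y^{m_{h_1}}$, so $\dep_x(Z)\le m_{h_1}$ by (d). The link for $(i_1,h_2)$ shows that $\dep_x(Z)\in Y(\{m_i,m_{i_1},m_{h_2}\})$. None of these three depths lies in $[m_{i_2},m_{h_1}]$, which contradicts (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mtet}]
By Lemmas~\ref{lem:mtetyes} and~\ref{lem:mtetno}, the construction is a nested family. Each of its triangles contains an apex, which has constant degree. Apply Lemma~\ref{lem:hybrid}.
\end{proof}

\subsection{A Polynomial Lower Bound for Weighted MVC}\label{sec:mvc}

\paragraph{Parameters.}
We choose all constants other than $\delta$ afresh. By the central limit theorem there is $\theta\in(0,1)$ such that, for large $d$ and independent standard Gaussians $z_i$, the sum $\sum_{i\le d}\tanh z_i$ exceeds $4\theta\sqrt d$ with probability at least $1/2-\delta$. Put
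\[
\gamma=\delta^2\theta^2/3,\qquad \kappa=\gamma^{2/\gamma},\qquad \Lambda=\lceil12/(\gamma\kappa^4)\rceil,\qquad s=2\binom{2\Lambda}{\Lambda}.
\]
Let $d\ge(2s/\theta)^2$ be large in terms of these, and let $t\ge2(\Lambda+1)/\delta^2$. Take $L$ and $\mu$ from Lemma~\ref{lem:ramsey} with parameters $d$, $\Lambda^{\Lambda+1}$ and $\delta^2/2$. Take $R$ and $P$ from Lemma~\ref{lem:decode} with $B=\lceil 4M^42^L/\kappa^2\rceil$ and $\zeta=\delta$.

\paragraph{The fixed graph construction -- the node set.}
A \emph{coordinate} is a triple of a site, a possible question for it, and an answer to that question. A set of coordinates is compatible if its answers are pairwise compatible. It then has at most one answer per question. For a vector $f$ indexed by the coordinates, define the norm
\[
\|f\|=\frac1{\sqrt d}\max_{I\text{ compatible}}\ \sum_{i\in I}|f_i| .
\]
A \emph{cell} $c=(x,\tau)$ consists of a leaf and a $d$-subset of $[L]$. Its sites are the $x_m$ with $m\in\tau$. A node of $c$ consists of a possible question for each of these sites, and a vector $f$ supported on the coordinates of these questions, whose entries are multiples of $\theta/\sqrt d$ in $[-1,1]$. The node is placed at $x$.

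\paragraph{The fixed graph construction -- the edge set.}
Cells $(x,\tau)$ and $(y,\tau')$ are \emph{neighbors} if
\[
x\ne y,\qquad x\wedge y\ge\max(\tau\cup\tau'),\qquad |\tau\setminus\tau'|\le s .
\]
Two nodes with vectors $f,f'$ are adjacent if their cells are neighbors and $\|f+f'\|\le5\theta$.

\paragraph{Adding weights corresponding to the input.}
Draw $Q$, and a cell $c=(x,\tau)$ with $x$ uniform and $\tau\sim\mu$. Draw a standard Gaussian vector $z$ indexed by the coordinates of the questions in $Q$. Let $f_c(z)$ equal $\tanh z_i$ on those of them that belong to sites of $c$, and $0$ elsewhere. Rounding its entries toward zero moves $f_c(z)$ by at most $\theta$ in norm and gives a node of $c$. The weight of a node is its probability. Items~1--3 of Definition~\ref{def:family} hold as before.

\begin{lemma}\label{lem:mvcyes}
On a yes-input there is a vertex cover of weight at most $1/2+\delta$.
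\end{lemma}
\begin{proof}
The coordinates whose answers agree with $\Pi$ form a compatible set $I$. No two nodes with $\sum_{i\in I}f_i>3\theta\sqrt d$ are adjacent. By the choice of $\theta$, these nodes have total weight at least $1/2-\delta$.
\end{proof}

Now fix a no-input and an independent set $J$. Given $Q$, call a cell $c$ \emph{active} if the random node, conditioned on $Q$ and $c$, is in $J$ with probability at least $\delta$.

\begin{claim}\label{clm:cells}
With probability at least $1-\delta$ over $Q$, one can give every cell $(x,\tau)$ a list $\mathcal L(x,\tau)$ of at most $\Lambda$ witnesses, all valid for $x_{\min\tau}$, so that the lists of any two active neighbors intersect.
\end{claim}
\begin{proof}
Let $J_c$ be the set of vectors of all nodes of $J$ in $c$, over all possible questions. Let $F_c(f)=\max\{0,2\theta-\mathrm{dist}(f,J_c)\}$, with $F_c=0$ if $J_c$ is empty. Given $Q$, let $H_c(z)=F_c(f_c(z))$. If $c$ is active, then $\E H_c\ge\delta\theta$.

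\emph{Heavy coordinates.} For a set $S$ of coordinates of $Q$, let $\omega(S)$ be the size of its largest compatible subset. The function $H_c$ is $1$-Lipschitz for our norm. Differentiating along the signs of its gradient on $S$ gives $\sqrt d\sum_{i\in S}|\partial_iH_c|\le\omega(S)$ almost everywhere. In particular, $\sqrt d\,|\partial_iH_c|\le1$ and $\sum_i(\partial_iH_c)^2\le1$.

Let $T_\rho$ be the Gaussian noise operator, let $T=T_{\sqrt{1-\gamma}}$, and put $W_c(i)=\sqrt d\,\|T\partial_iH_c\|_2$. Gaussian hypercontractivity~\cite{OD14} states that $\|Th\|_2\le\|h\|_{2-\gamma}$. Hence $W_c(i)^{2-\gamma}\le\sqrt d\,\E|\partial_iH_c|$, and
\begin{equation}\label{eq:omega}
\sum_{i\in S}W_c(i)^2\le\sum_{i\in S}W_c(i)^{2-\gamma}\le\omega(S).
\end{equation}
Call $i$ \emph{heavy} for $c$ if $W_c(i)\ge\kappa$. By~\eqref{eq:omega}, $c$ has at most $d/\kappa^2$ heavy coordinates, and they all belong to its sites.

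Let $c,c'$ be active neighbors, and let $H'(z)=H_{c'}(-z)$. We have $\|f_c(z)-f_{c'}(z)\|\le2s/\sqrt d\le\theta$. If $H_c(z)$ and $H'(z)$ were both positive, $J$ would contain an edge. Thus $H_cH'=0$, and $|\mathrm{Cov}(H_c,H')|\ge\delta^2\theta^2=3\gamma$. The Hermite expansion gives
\[
\mathrm{Cov}(H_c,H')=\int_0^1\sum_i\langle\partial_iH_c,T_\rho\partial_iH'\rangle\,d\rho .
\]
The integrand is always at most $1$ in absolute value. For $\rho\le1-\gamma$, its absolute value is at most $\frac1d\sum_iW_c(i)W_{c'}(i)$. Therefore $\sum_iW_c(i)W_{c'}(i)\ge2\gamma d$.

By Cauchy--Schwarz and~\eqref{eq:omega}, the coordinates that are not heavy for both cells contribute at most $\kappa^{\gamma/2}\sum_i(W_c(i)W_{c'}(i))^{1-\gamma/2}\le\gamma d$ to this sum. So at least $\gamma d$ coordinates are heavy for both. By~\eqref{eq:omega} again, they contain a compatible set $I$ of size $p\ge\gamma\kappa^2d$.

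\emph{Rules.} For a set $U$ of one or two sites of $c$, define $H_c^U$ and $W_c^U$ in the same way, after setting the coordinates of $U$ in $f_c(z)$ to zero. They do not depend on the questions of $U$, and~\eqref{eq:omega} still holds. So each site has at most $4/\kappa^2$ answers with $W_c^U\ge\kappa/2$. For every cell $c$, set $U$, site of $c$ outside $U$, and rank, let a rule output the answer of that rank among these. There are at most $B$ rules. From now on assume that $Q$ is decodable for them.

We have $|H_c-H_c^U|\le2/\sqrt d$. By the Hermite expansion, $\sum_i\|T\partial_ih\|_2^2\le\max_{\ell\ge1}\ell(1-\gamma)^{\ell-1}\|h\|_2^2\le\|h\|_2^2/\gamma$. Together these give
\[
\sum_i\big(W_c(i)-W_c^U(i)\big)^2\le4/\gamma .
\]
Say that $U$ \emph{loses} a heavy coordinate $i$ if $W_c^U(i)<\kappa/2$. Each $U$ loses at most $16/(\gamma\kappa^2)$ coordinates.

\emph{Decoding.} The coordinates of $I$ belong to distinct sites on one path. Consider a triple $i,i',i''$ of them in which $i''$ is deepest. Suppose that the site of $i''$ loses neither $i$ nor $i'$, and that the pair of sites of $i,i'$ does not lose $i''$. Then separated rules output the three answers, so $i$ and $i'$ decode to the same witness, which is valid for their sites.

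At most $32p^2/(\gamma\kappa^2)$ triples fail this condition, so for large $d$ at least $p^3/12$ satisfy it. Some $i$ therefore has at least $p/12$ partners $i'$, and these all decode to one witness $Z$.

For every cell $(x,\tau)$, let $\mathcal L(x,\tau)$ consist of the witnesses that are valid for $x_{\min\tau}$ and are decoded from at least $\gamma\kappa^2d/12$ of its heavy coordinates. There are at most $\Lambda$ of them. The witness $Z$ is valid for a common site of $c$ and $c'$, so it is in both lists.
\end{proof}

It is essential that $\Lambda$ does not depend on $s$ or $d$. This allows the following combinatorial step.

\begin{claim}\label{clm:interior}
Let $\mathcal A$ be a family of $d$-subsets of $[L]$, and let each $\tau\in\mathcal A$ have a set $D(\tau)\subseteq[\min\tau,\max\tau]$ of at most $\Lambda$ integers. Suppose that for every $\rho$ with $|\rho|\ge d-s$, some set of size at most $\Lambda$ meets all $D(\tau)$ with $\rho\subseteq\tau\in\mathcal A$. Then $\mu(\mathcal A)\le\delta^2/2$.
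\end{claim}
\begin{proof}
For any $\rho$, let $\mathcal H(\rho)$ be the family of subsets of $[L]$ of size at most $\Lambda$ that meet all $D(\tau)$ with $\rho\subseteq\tau\in\mathcal A$. Let $Y(\rho)$ be the union of its minimal members. Branching on the elements of a set that is not yet met shows that there are at most $\Lambda^\Lambda$ minimal members, so $|Y(\rho)|\le\Lambda^{\Lambda+1}$. By the choice of $\mu$, it suffices to show that no $\tau\in\mathcal A$ evades $Y$.

Start with $\rho=\tau$. As long as removing at most two elements from $\rho$ changes $\mathcal H(\rho)$, do so. The family can only shrink. At step $i$, choose a set $S_i$ that leaves it, and a newly required set $D_i$ that $S_i$ misses. Then $S_i\cap D_i=\emptyset$, while $S_{i'}\cap D_i\ne\emptyset$ for $i'>i$. By the skew Bollob\'as theorem~\cite{Fra82}, such a sequence of pairs of sets of size at most $\Lambda$ has length at most $\binom{2\Lambda}{\Lambda}$. So the process ends with $|\rho|\ge d-s$.

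Now $\mathcal H(\rho)$ is nonempty, so $Y(\rho)$ contains a point of $D(\tau)$. This point lies in $[m,m']$ for two consecutive elements $m<m'$ of $\tau$. Since the process has ended, $Y(\rho\setminus\{m,m'\})=Y(\rho)$. Hence $\tau$ does not evade $Y$.
\end{proof}

\begin{lemma}\label{lem:mvcno}
On a no-input every vertex cover has weight at least $1-3\delta$.
\end{lemma}
\begin{proof}
Fix a $Q$ for which Claim~\ref{clm:cells} provides lists, and let $\alpha$ be the probability that the random cell is active. Draw a uniform leaf $x$ and, for each $\tau$, a uniform leaf $y^\tau$ below $x_{\max\tau}$. Put $\tau$ in $\mathcal A$ if
\begin{itemize}
\item both $(x,\tau)$ and $(y^\tau,\tau)$ are active, and
\item $x\wedge y^\tau=\max\tau$, and no witness in $\mathcal L(y^\tau,\tau)$ is valid for $x_{\max\tau+1}$.
\end{itemize}
For $\tau\sim\mu$, the first condition has probability at least $\alpha^2$ by Jensen's inequality. Given $y^\tau$, the site $x_{\max\tau+1}$ is a uniform child, so the second fails with probability at most $(\Lambda+1)/t$. Thus $\E\,\mu(\mathcal A)\ge\alpha^2-\delta^2/2$.

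For $\tau\in\mathcal A$, let $D(\tau)=\{\dep_x(Z):Z\in\mathcal L(y^\tau,\tau)\}$. This set lies in $[\min\tau,\max\tau]$. Suppose that $|\rho|\ge d-s$ and that some member of $\mathcal A$ contains $\rho$. Let $\tau_0$ be such a member with the smallest maximum. The active cell $(x,\tau_0)$ is a neighbor of $(y^\tau,\tau)$ whenever $\rho\subseteq\tau\in\mathcal A$. Hence $\{\dep_x(Z):Z\in\mathcal L(x,\tau_0)\}$ meets all these sets $D(\tau)$.

Claim~\ref{clm:interior} now gives $\mu(\mathcal A)\le\delta^2/2$, so $\alpha\le\delta$. The exceptional $Q$, the active cells and the inactive cells each contribute at most $\delta$ to the weight of $J$. The total weight is $1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mvc}]
By Lemmas~\ref{lem:mvcyes} and~\ref{lem:mvcno}, the construction is a nested family. Apply Lemma~\ref{lem:hybrid}.
\end{proof}

\section{A $(2+\epsilon)$-Approximation for Weighted MTET}
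As in~\cite{Kri95}, we combine the linear relaxation with a cut. Our rounding needs only one approximate fractional solution.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The relaxation minimizes $\sum_ew_ex_e$ over $x\ge0$, subject to a sum of at least $1$ on every triangle. A feasible $(1+\epsilon)$-approximation can be found in $\mathrm{poly}(\log n,1/\epsilon)$ \congest rounds on the bipartite network of variables and constraints~\cite{KMW06}.

In $O(\Delta_0)$ rounds, each node of degree at most $\Delta_0$ learns its triangles by sending its neighbor list to its neighbors and collecting their replies. Let each triangle be simulated by its smallest such node, and each edge by its smaller endpoint. Every simulated message crosses at most one edge. That edge belongs to the triangle and has an endpoint of degree at most $\Delta_0$, so the overhead is $O(\Delta_0)$.

Set $x_e=0$ on edges that lie in no triangle. Round the other values up to multiples of $1/(3N)$, where $N=\mathrm{poly}(n)/\epsilon$ is an integer. This adds at most $\epsilon$ times the optimum.

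Next, partition the nodes into clusters of radius $O(\log n/\epsilon)$, in as many rounds, so that each edge is cut with probability at most $\epsilon$~\cite{MPX13}. Each cluster draws a uniform threshold $\rho\in\{1/(3N),2/(3N),\dots,1/3\}$, and each node draws a uniform bit. We select an edge $e$ in the following cases:
\begin{itemize}
\item it joins two clusters and $x_e\ge1/4$;
\item it lies in a cluster, its endpoints have equal bits, and $x_e\ge\rho$;
\item it lies in a cluster, its endpoints have different bits, and $x_e>(1-\rho)/2$.
\end{itemize}
Every edge with $x_e>1/2$ is selected. A triangle that meets several clusters has at least two cut edges. If neither is selected, its third edge has value above $1/2$. A triangle inside a cluster has one or three edges with equal bits. If none of its edges were selected, its values would sum to less than $\rho+2\cdot(1-\rho)/2=1$, or to less than $3\rho\le1$. So the output is always a transversal.

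An edge inside a cluster is selected with probability $3x_e/2$ if $x_e\le1/3$, with probability $3x_e-1/2$ if $1/3\le x_e\le1/2$, and with probability $1$ otherwise. Each of these is at most $2x_e$. An edge is cut and selected with probability at most $4\epsilon x_e$. The expected weight is thus at most $(2+4\epsilon)(1+2\epsilon)$ times the optimum, and rescaling $\epsilon$ completes the proof.
\end{proof}

\end{document}
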